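# On the Cost of Combining Arbitrary Modeling Procedures: A Square-Root Law for Normal Means in Star-Shaped Classes

Claude

*Autonomous unpublished manuscript*

Generalized degrees of freedom were introduced so that irregular modeling procedures could be compared on the data used to fit them. Such a comparison is itself a search, and this article determines its worst-case cost. The errors are independent and normal with known variance $\sigma^2$, the loss is squared error, and the $M$ competing procedures are arbitrary measurable maps that can be rerun. For every star-shaped class of means with minimax risk $D\sigma^2$, the smallest excess risk that can be guaranteed over the best procedure is $\sigma^2\min(D,\sqrt D\log M)$, up to universal constants. This covers all convex classes, sparse regression with any design, and regression trees of a given size. The upper bound comes from a data perturbation algorithm. Its oracle inequality has leading constant 1, compares risks at the original noise level, and has no explicit dependence on the number of observations. The remainder is governed by the square root of the risk of any pilot fit computed from a noisier copy of the data. A version is given for a variance estimate that lies within a factor of 2 of the truth. An example shows that the square-root law can fail if the class is not star-shaped.

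KEY WORDS: Aggregation; Data perturbation; Degrees of freedom; Minimax risk; Model selection; Oracle inequality.

## 1. INTRODUCTION

An analyst who has fitted a tree, a subset regression, and a neural network to one dataset must decide what to report. Ye (1998) proposed to treat each method as a map from responses to fitted values and to charge it for its sensitivity to the responses. The charge, called the generalized degrees of freedom (GDF), is estimated by rerunning the method on perturbed data, much as in Breiman (1992). It leads to an extended Akaike criterion (EAIC) that needs no formula for the method and no continuity.

With the exact GDF, EAIC is unbiased for the risk of each fixed procedure. This gives no guarantee for the procedure that wins the comparison (see Tibshirani and Rosset 2019). The analyst wants a final fit whose risk is close to that of the best candidate. How close can it be when nothing is assumed about the candidates?

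For restricted candidates much is known. With $M$ projections, or $M$ affine smoothers under mild conditions, an excess risk of order $\sigma^2\log M$ is attainable (Leung and Barron 2006; Dalalyan and Salmon 2012; Bellec 2018; see Peng 2026 for recent developments). Bellec and Zhang (2021) obtained oracle inequalities for Lipschitz procedures.

Two established approaches allow arbitrary candidates. Splitting or cloning the sample (Nemirovski 2000; Yang 2000) competes with their risks on fewer or noisier data. The coupled bootstrap of Oliveira, Lei, and Tibshirani (2021) likewise targets the risk at an inflated noise level. For an irregular procedure, that risk can be far larger than the risk on the actual data. Baraud, Giraud, and Huet (2014) used all of the data, and required neither reruns nor a known variance. Their bound has a leading constant above 1 and a remainder that is linear in the dimension of a space approximating the candidate.

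The main result of this article is a square-root law. Suppose that the mean lies in a star-shaped class whose minimax risk is $D\sigma^2$. Then the worst-case cost of combining $M$ arbitrary procedures is of exact order

$$\sigma^2\min\{D,\ \sqrt D\log M\}.$$

The geometry of the class and the number of observations matter only through $D$. For example, in an orthogonal experiment with $n$ runs and at most $k$ active effects, combining two procedures costs order $\sigma^2\{k\log(en/k)\}^{1/2}$.

The upper bound perturbs the data along a path that drifts toward a pilot fit while keeping the noise level constant. The candidates are scored along this path, starting from its far end. The weighting rule is the fixed-share rule of Herbster and Warmuth (1998), and the averaging over path lengths follows progressive mixing (Yang 2000; Catoni 2004). The key step is to extend the path backward by one unobserved point. This changes its distribution by an amount that depends only on the error of the pilot.

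The lower bound uses local entropy (Le Cam 1973; Birgé 1983; for star-shaped classes, Prasadan and Neykov 2024). It also uses the principle that a poor code contains a large good subcode (Ahlswede and Dueck 1976). I prove the version needed here by the construction of Feinstein (1954) and a Poincaré bound of the kind used by Polyanskiy and Verdú (2014). Sharp decoding thresholds also underlie the bounds of Gao and Jiao (2026) on posterior covariances.

Section 2 defines the cost and gives the algorithm. Section 3 states the oracle inequality, and Section 4 states the square-root law. Section 5 gives two choices of pilot, Section 6 treats an estimated variance, and Section 7 contains a discussion. Proofs are in the Appendix. The errors are normal throughout, and their variance is known except in Section 6.

## 2. THE COST OF A COMPARISON

Let $Y\sim \mathrm N(\mu,\sigma^2I)$ in $\mathbb R^n$. A *procedure* is a Borel map $f:\mathbb R^n\to\mathbb R^n$, and its risk is

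$$R(f,\mu)=E\|f(Y)-\mu\|^2 .$$

Write $R(f,\mu;v)$ for the risk of the same map when the error variance is $v$. For a randomized estimate, the expectation includes the randomization. Averaging such an estimate given $Y$ produces a procedure with no larger risk. I assume that $M\ge2$ and write $\log_+x=\max(\log x,0)$.

*Definition 1.* For a nonempty set $\Theta\subset\mathbb R^n$, let

$$D(\Theta)=\sigma^{-2}\inf_f\sup_{\mu\in\Theta}R(f,\mu).$$

The *cost of combining $M$ procedures*, $\Delta_M(\Theta)$, is the infimum of the numbers $d\ge0$ with the following property. For any procedures $f_1,\dots,f_M$, there is a procedure $g$ such that

$$R(g,\mu)\le\min_kR(f_k,\mu)+d\sigma^2\qquad\text{for all }\mu\in\Theta. \tag{1}$$

Clearly $\Delta_M(\Theta)\le D(\Theta)\le n$. For a linear subspace, $D(\Theta)$ is the dimension, so $D(\Theta)$ may be read as the degrees of freedom of the class.

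The following example shows that perturbations of a fixed size do not deliver (1) with a useful $d$.

*Example 1.* Take $\sigma=1$ and $\mu=0$. Let $f_1(y)=y$. Let $f_2(y)=0$ if $\|y\|^2\le n+n^{2/3}$, and $f_2(y)=y$ otherwise. Then $R(f_2,0)\to0$ as $n\to\infty$.

With infinitely many perturbations $\delta\sim\mathrm N(0,\tau^2I)$, Ye's estimate of the GDF is $\tau^{-2}E\{\langle\delta,f(Y+\delta)\rangle\mid Y\}$. For fixed $\tau>0$, the two procedures agree at $Y+\delta$ except with exponentially small probability. By the Cauchy–Schwarz inequality, both estimates are $n+o_P(1)$. The residual sums of squares are 0 and, with probability tending to 1, $\|Y\|^2$. Hence EAIC chooses $f_1$ with probability tending to 1, and its risk is asymptotic to $n$. A guarantee based on cloning does not help either, because $R(f_2,0;1+\tau^2)\sim(1+\tau^2)n$.

The algorithm below never refits the candidates at an inflated noise level. Let $\bar f_k(y)$ be the projection of $f_k(y)$ onto the closed ball with center $y$ and radius $\sigma\sqrt n$. Choose prior weights $\pi_k>0$ summing to 1, a perturbation size $\tau>0$, a step size $h\in(0,1)$, a sharing rate $\lambda>0$, a learning rate $\eta\in(0,1]$, and a path length $T$. Put

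$$\beta=\sqrt{1-h},\qquad \gamma=h\lambda/2,\qquad s^2=\sigma^2(1+\sigma^2/\tau^2).$$

*Algorithm 1*

- Draw $\omega\sim\mathrm N(0,I)$, and set $Y^+=Y+\tau\omega$ and $Y^-=Y-(\sigma^2/\tau)\omega$. Compute a pilot fit $\mu_0$ from $Y^+$ by any method, possibly with independent randomization.

- Set $X_0=Y^-$. For $t=1,\dots,T$, draw independent $\delta_t\sim\mathrm N(0,hs^2I)$ and set
$$X_t=\mu_0+\beta(X_{t-1}-\mu_0)+\delta_t,\qquad Y_t=\frac{\sigma^2Y^++\tau^2X_t}{\sigma^2+\tau^2}.$$

- Refit each candidate to each $Y_t$, and compute
$$A_{tk}=\|X_t-\bar f_k(Y_t)\|^2+\frac2h\langle\delta_t,\bar f_k(Y_t)\rangle. \tag{2}$$

- For $t=0,\dots,T-1$, obtain weights $w^{(t)}$ by starting from $w=\pi$ and applying, for $i=t,t-1,\dots,1$ in this order,
$$\tilde w_k=\frac{w_k\exp\{-\eta hA_{ik}/(2s^2)\}}{\sum_jw_j\exp\{-\eta hA_{ij}/(2s^2)\}},\qquad w_k\leftarrow\frac{\tilde w_k+\gamma\pi_k}{1+\gamma}. \tag{3}$$

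- Let $\bar w=T^{-1}\sum_{t=0}^{T-1}w^{(t)}$. The combined fit is $\hat\mu=\sum_k\bar w_k\bar f_k(Y)$. The selected fit is $\hat\mu_{\rm sel}=\bar f_K(Y)$, where $K$ is drawn from $\bar w$.

The score (2) is an EAIC whose GDF is estimated from a single perturbation. The vectors $Y^+$ and $Y^-$ are independent, and the formula for $Y_t$ gives $Y_0=Y$. Each $Y_t$ is a $\mathrm N(\mu,\sigma^2I)$ vector plus a fraction of the pilot error $\mu_0-\mu$.

## 3. AN ORACLE INEQUALITY FOR ARBITRARY PROCEDURES

Let $\ell_k=\log(1/\pi_k)$, and let $R_0=E\|\mu_0-\mu\|^2$ be the risk of the pilot at the true mean.

*Theorem 1.* Let $f_1,\dots,f_M$ be arbitrary procedures. Suppose that

$$h\le\min\Big\{\frac1{18n^2},\frac2\lambda\Big\},\qquad T\ge\frac{2\max_k\ell_k}{h\lambda}. \tag{4}$$

Then for every $\mu\in\mathbb R^n$ and every $k$,

$$\eta R(\hat\mu,\mu)+(1-\eta)R(\hat\mu_{\rm sel},\mu)\le R(f_k,\mu)+\sigma^2+\Gamma_k/\eta, \tag{5}$$

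where

$$\Gamma_k=s\sqrt{R_0}\,\Big\{\ell_k+2+\log_+\frac{\sqrt{R_0}}{\lambda s}\Big\}+2\lambda s^2 .$$

In particular, when $\eta=1$,

$$R(\hat\mu,\mu)\le\min_k\{R(f_k,\mu)+\Gamma_k\}+\sigma^2. \tag{6}$$

The leading term in (6) is the risk of the unmodified candidate on the actual data. Only the pilot sees noisier data, and its risk enters through a square root. The pilot need not be smooth, and it need not be related to the candidates.

*Remark 1.* Taking $\tau=\sigma$, $\lambda=\eta=1$, and uniform weights requires no knowledge of $R_0$. The excess risk is then at most a universal constant times

$$\sigma\sqrt{R_0}\,\log\{M(1+R_0/\sigma^2)\}+\sigma^2.$$

The number of observations affects the amount of computation: $O(n^2\log M)$ refits of each candidate suffice.

*Remark 2.* If a single candidate must be reported, take $\eta<1$. Then (5) gives

$$R(\hat\mu_{\rm sel},\mu)\le\frac{R(f_k,\mu)+\sigma^2+\Gamma_k/\eta}{1-\eta}.$$

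The leading constant can therefore be made as close to 1 as desired.

## 4. THE SQUARE-ROOT LAW

A set $\Theta$ is *star-shaped* if it contains a point $\theta_0$ such that the segment from $\theta_0$ to any point of $\Theta$ lies in $\Theta$. Convex sets and unions of linear subspaces are star-shaped. The latter include the means of sparse regressions with a given design, and the means representable by trees with a given number of terminal nodes.

*Theorem 2.* Let $\Theta\subset\mathbb R^n$ be star-shaped, and let $D=D(\Theta)$. For every $M\ge2$,

$$2^{-19}\min\{D,\sqrt D\log M\}\ \le\ \Delta_M(\Theta)\ \le\ \min\{D,\,15\sqrt D\log M\}. \tag{7}$$

I have not tried to optimize the constants. The lower bound applies to each star-shaped class separately. Thus no such class with large $D$ admits, for arbitrary candidates, the remainder of order $\log M$ that is familiar from linear theory. Also, along any sequence of star-shaped classes with $D>0$, the cost is negligible relative to the minimax risk if and only if $\log M=o(\sqrt D)$.

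Every known minimax rate for a star-shaped class now gives a rate for the cost. For vectors with at most $k\ge1$ nonzero entries, $D$ has order $k\log(en/k)$ (Birgé and Massart 2001), which gives the example in Section 1. For a smoothness class with $D$ of order $n^{1/(2a+1)}$, combining two procedures costs order $n^{1/(4a+2)}$.

Some condition on the class is necessary.

*Example 2.* Take $\sigma=1$, $n=\lceil a^{-3/4}e^{a^2/2}\rceil$, and $\Theta=\{-a,a\}^n$. Let $f_1$ and $f_2$ be least squares over the points with an even and an odd number of positive entries. As $a\to\infty$,

$$\sup_{\mu\in\Theta}\min_{k=1,2}R(f_k,\mu)\to0,\qquad D(\Theta)\to\infty. \tag{8}$$

Hence $\Delta_2(\Theta)=D(\Theta)-o(1)$, and the square-root law fails. The example also rules out any bound $R(g,\mu)\le H\{\min_kR(f_k,\mu)\}$ with $H$ finite, increasing, and independent of $n$, even for two candidates. A dimension-free inequality must involve some further quantity, such as $R_0$.

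## 5. APPLICATIONS: TWO CHOICES OF PILOT

In this section $\pi$ is uniform, $\lambda=\eta=1$, condition (4) holds, and $C$ is a universal constant. The pilots are specified in the Appendix, and neither depends on $\mu$. The first is built from the candidates themselves.

*Corollary 1.* Let $\tilde d=\sigma^{-2}\min_kR(f_k,\mu;2\sigma^2)$. With $\tau=\sigma/\sqrt2$ and a pilot that uses one additional run of each candidate,

$$R(\hat\mu,\mu)\le\min_kR(f_k,\mu)+C\sigma^2(\tilde d+\log M)^{1/2}\log\{M(1+\tilde d)\}$$

for every $\mu$.

Put $d^*=\sigma^{-2}\min_kR(f_k,\mu)$. Consider a sequence of problems in which $d^*\to\infty$, $\tilde d=O(d^*)$, and $\log M=o(\sqrt{d^*})$. Then the risk of $\hat\mu$ is at most $1+o(1)$ times that of the best candidate. This holds however small $d^*$ is relative to $n$.

The second pilot requires nothing about the behavior of the candidates at a higher noise level. Take any design with $p\ge1$ variables. For $m\subset\{1,\dots,p\}$, let $\Pi_m$ be the projection onto the span of the variables in $m$. Define

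$$d(\mu)=1+\min_m\big\{\sigma^{-2}\|\mu-\Pi_m\mu\|^2+|m|\log(ep)\big\}.$$

*Corollary 2.* With $\tau=\sigma$ and a pilot that averages the subset regressions,

$$R(\hat\mu,\mu)\le\min_kR(f_k,\mu)+C\sigma^2\sqrt{d(\mu)}\,\log\{Md(\mu)\}$$

for every $\mu$ and all procedures $f_1,\dots,f_M$.

The candidates in Corollary 2 need not use the design or return sparse fits. The remainder is small whenever the mean has a good sparse approximation.

## 6. ESTIMATED ERROR VARIANCE

Suppose now that $\sigma^2$ is unknown. Fix $\tau$, and compute an estimate $\hat\sigma^2$ from $Y^+$ and, if available, from data independent of $(Y,\omega)$. Use $\hat\sigma$ in place of $\sigma$ in the rest of Algorithm 1, including the definitions of $s$ and $\bar f_k$. Put

$$V=1+nE(\hat\sigma^2/\sigma^2-1)^2 .$$

*Theorem 3.* Suppose that $1/2\le\hat\sigma^2/\sigma^2\le2$ almost surely, that $\lambda=\eta=1$, and that (4) holds. Let $B=R_0/\sigma^2+V$. Then for every $\mu$ and $k$,

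$$R(\hat\mu,\mu)^{1/2}\le\Big[R(f_k,\mu)+C\sigma^2\sqrt B\,\{\ell_k+\log(eB)\}\Big]^{1/2}+5\sigma\sqrt V,$$

where $C$ depends only on $\tau/\sigma$.

If $\sigma^2$ is known to lie in an interval $[v_0,2v_0]$, truncation enforces the condition on $\hat\sigma^2$. If, in addition, $\hat\sigma^2$ has relative mean squared error $O(1/n)$, then $V$ is bounded. Estimating the variance then changes the constants and adds a term of order $\sigma R(f_k,\mu)^{1/2}$ to the remainder.

## 7. DISCUSSION: WHAT A COMPARISON COSTS

Ye (1998) concluded that searching is inexpensive when the structure to be found is clear. Theorem 1 gives a counterpart for a search among procedures. If some pilot locates the mean well, then combining a fixed number of procedures costs roughly the square root of the pilot's risk, in units of $\sigma^2$. The bound does not grow with the GDF of the candidates or with their irregularity. Theorem 2 shows that the square root cannot be improved on any star-shaped class.

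The results have limits. The lower bound is a worst case over candidates, so a particular pair of methods may be cheaper to combine. The upper bounds concern expected loss, and I do not know whether the factor $\log(1+R_0/\sigma^2)$ in Remark 1 is needed when $R_0$ is unknown. Normality is used throughout. Finally, the candidates must be available for reruns, which excludes a human modeler.

## APPENDIX: PROOFS

By rescaling, take $\sigma=1$. Write KL for Kullback–Leibler divergence.

### Two Lemmas for Algorithm 1

*Lemma A.1.* Let $b,\ell\ge0$, $\mathrm{KL}(P\|Q)\le h^2b^2/4$, and $0<\gamma=h\lambda/2\le1$. If $0\le\Lambda\le\ell+\log(2/\gamma)$, then

$$E_P\Lambda-E_Q\Lambda+\gamma E_Q(1-e^{\Lambda-\ell})\le\frac h2\big[b\{\ell+1+\log_+(b/\lambda)\}+\lambda\big].$$

*Proof.* By Pinsker's inequality, the total variation distance between $P$ and $Q$ is at most $hb/2$. Put $u=(h/2)\max(\lambda,b)$.

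If $u>1$, then $1/\gamma<b/\lambda$. Hence $\Lambda\le\ell+1+\log_+(b/\lambda)$, and the total variation bound proves the claim.

Suppose that $u\le1$. Put $c=\ell+\log(u/\gamma)=\ell+\log_+(b/\lambda)$ and $x=(\Lambda-c)_+$, so that $\Lambda=\min(\Lambda,c)+x$. The first term contributes at most $chb/2$ to $E_P\Lambda-E_Q\Lambda$. For the second, the entropy inequality gives

$$uE_Px\le\mathrm{KL}(P\|Q)+\log E_Qe^{ux}\le \mathrm{KL}(P\|Q)+E_Q(e^{ux}-1).$$

Comparison of power series shows that $e^{ux}-1-ux\le u^2(e^x-1-x)$. Also $u(e^x-1-x)\le ue^{\Lambda-c}=\gamma e^{\Lambda-\ell}$. Therefore

$$E_Px-E_Qx\le \frac{\mathrm{KL}(P\|Q)}u+\gamma E_Qe^{\Lambda-\ell}\le\frac{hb}2+\gamma E_Qe^{\Lambda-\ell}.$$

Adding the two contributions proves the lemma. ∎

The next lemma treats the algorithm in standardized form. Let $F_1,\dots,F_M$ be Borel maps of at most linear growth. Assume that, for each $x$, the points $F_j(x)$ lie in a common ball of radius $\rho$. Let

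$$X_0\sim P=\mathrm N(\theta,qI),\qquad X_t=\beta X_{t-1}+\delta_t,$$

where $q>h$ and the $\delta_t\sim\mathrm N(0,hI)$ are independent of one another and of $X_0$. Define $w^{(t)}$ and $\bar w$ by (2) and (3), with $s=1$ and with $F_k(X_t)$ in place of $\bar f_k(Y_t)$. Put

$$\theta^*=X_0-\frac{X_0-\theta}q,\qquad Q=\mathrm N\Big(\frac\theta\beta,\frac{q-h}{1-h}I\Big).$$

When $q=1$, we have $\theta^*=\theta$. Abbreviate $F_j(X_0)$ to $F_j$, and let

$$L(w)=\eta\Big\|\sum_jw_jF_j-\theta^*\Big\|^2+(1-\eta)\sum_jw_j\|F_j-\theta^*\|^2,$$

$$J=h\rho^2\big(\max_j\|F_j-\theta^*\|+\rho\big)^2 .$$

*Lemma A.2.* If $\gamma\le1$ and $\mathrm{KL}(P\|Q)\le h^2b^2/4$, then for every $k$,

$$EL(\bar w)\le E\|F_k-\theta^*\|^2+EJ+\frac1\eta\Big[b\{\ell_k+1+\log_+(b/\lambda)\}+\lambda+\frac{2\ell_k}{hT}\Big].$$

*Proof.* The quantity $-\log w_k^{(t)}$ is a fixed function $\Lambda_t$ of $(X_0,\delta_1,\dots,\delta_t)$. We have $\Lambda_0=\ell_k$, and (3) gives $0\le\Lambda_t\le\ell_k+\log(2/\gamma)$. Write $E_P\Lambda_t$ and $E_Q\Lambda_t$ for its expectations when the starting point has law $P$ or $Q$ and the increments keep their law. The divergence between these two joint laws is $\mathrm{KL}(P\|Q)$.

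*Step 1: An unobserved point.* Realize the starting point as $X_0=\beta X_{-1}+\delta_0$, where $X_{-1}\sim Q$ and $\delta_0\sim\mathrm N(0,hI)$ are independent of each other and of the later increments. Given $\mathcal G=\sigma(X_0,\delta_1,\dots,\delta_t)$, the vector $\delta_0$ is normal with mean $h(X_0-\theta^*)$ and covariance $h(1-h/q)I$.

Let $w=w^{(t)}$, $\Lambda=-\log w_k$, and $\Lambda^+=\Lambda_{t+1}(X_{-1},\delta_0,\dots,\delta_t)$. The updates run backward along the path. Hence the weights $w^+$ of the extended path come from $w$ by one further update (3), using $(X_0,\delta_0)$. Define

$$a(z)=\langle\delta_0,X_0-z\rangle-\frac h2\|X_0-z\|^2 .$$

In this last update, $\tilde w_j\propto w_je^{\eta a(F_j)}$ and $\tilde w_k/w_k^+=1+\gamma(1-e^{\Lambda^+-\ell_k})$. Because $\log(1+x)\le x$,

$$\Lambda^+\le\Lambda+S+\gamma(1-e^{\Lambda^+-\ell_k}),\qquad S=\log\sum_jw_je^{\eta\{a(F_j)-a(F_k)\}}. \tag{A.1}$$

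*Step 2: The expected update.* Put $g=\sum_jw_jF_j$, $\xi=g-\theta^*$, and $d_j=g-F_j$. These are $\mathcal G$-measurable, and

$$\sum_jw_jd_j=0,\qquad L(w)=\|\xi\|^2+(1-\eta)\sum_jw_j\|d_j\|^2.$$

The conditional mean of $\delta_0$ gives

$$E\{a(g)-a(F_k)\mid\mathcal G\}=\frac h2\big(\|F_k-\theta^*\|^2-\|\xi\|^2\big).$$

Moreover, $a(F_j)-a(g)=\langle\delta_0-h(X_0-g),d_j\rangle-h\|d_j\|^2/2$. The normal moment generating function therefore gives

$$E\big[e^{\eta\{a(F_j)-a(g)\}}\mid\mathcal G\big]\le e^{x_j},\qquad x_j=\eta h\langle\xi,d_j\rangle-\frac{\eta(1-\eta)h}2\|d_j\|^2 .$$

The $x_j$ lie in an interval of length $2\eta h\rho(\|\xi\|+\rho)$. By Hoeffding's lemma,

$$\log\sum_jw_je^{x_j}\le\sum_jw_jx_j+\frac{\eta^2h^2\rho^2(\|\xi\|+\rho)^2}2\le\sum_jw_jx_j+\frac{\eta h}2J.$$

Jensen's inequality now yields

$$E(S\mid\mathcal G)\le\frac{\eta h}2\big\{\|F_k-\theta^*\|^2-L(w)+J\big\}. \tag{A.2}$$

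*Step 3: Summation.* From (A.1) and (A.2),

$$\frac{\eta h}2E\big\{L(w^{(t)})-\|F_k-\theta^*\|^2-J\big\}\le E_P\Lambda_t-E_Q\Lambda_{t+1}+\gamma E_Q(1-e^{\Lambda_{t+1}-\ell_k}).$$

Sum over $t=0,\dots,T-1$. Because $\Lambda_0=\ell_k$ and $E_P\Lambda_T\ge0$, the right sides sum to at most

$$\ell_k+\sum_{t=1}^T\big\{E_P\Lambda_t-E_Q\Lambda_t+\gamma E_Q(1-e^{\Lambda_t-\ell_k})\big\}.$$

Apply Lemma A.1 to each term, divide by $\eta hT/2$, and use the convexity of $L$. ∎

### Proof of Theorem 1

First consider the truncation. Let $\bar z$ and $\bar\mu$ be the projections of $z$ and $\mu$ onto a closed convex set. Then $\langle z-\bar z,\bar z-\bar\mu\rangle\ge0$, so

$$\begin{aligned}\|z-\mu\|^2&\ge\|\bar z-\mu\|^2+\|z-\bar z\|^2-2\|z-\bar z\|\,\|\bar\mu-\mu\|\\&\ge\|\bar z-\mu\|^2-\|\bar\mu-\mu\|^2 .\end{aligned} \tag{A.3}$$

With $Z=Y-\mu$, it follows that

$$R(\bar f_k,\mu)\le R(f_k,\mu)+E(\|Z\|-\sqrt n)_+^2\le R(f_k,\mu)+\tfrac12. \tag{A.4}$$

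The last step uses $(\|Z\|-\sqrt n)_+\le|\|Z\|^2-n|/(2\sqrt n)$.

Now condition on $Y^+$ and on the randomization of the pilot. The vector $Y^-$ remains $\mathrm N(\mu,s^2I)$. Apply Lemma A.2 to the path $(X_t-\mu_0)/s$, with $q=1$, $\theta=(\mu-\mu_0)/s$, $\rho=\sqrt n/s$, and

$$F_j(x)=\frac1s\Big\{\bar f_j\Big(\frac{Y^++\tau^2(\mu_0+sx)}{1+\tau^2}\Big)-\mu_0\Big\}.$$

The weights of the lemma are those of Algorithm 1. For $h\le1/4$ we have $\beta^{-1}-1\le h/\sqrt2$. Hence

$$\mathrm{KL}(P\|Q)=\tfrac12(\beta^{-1}-1)^2\|\theta\|^2\le h^2\|\theta\|^2/4,$$

and we may take $b=\|\mu-\mu_0\|/s$.

Multiply the conclusion of the lemma by $s^2$ and remove the conditioning. The left side becomes the left side of (5). Since $s\ge1$, condition (4) gives

$$s^2EJ\le hnE(\|Z\|+2\sqrt n)^2\le9hn^2\le\tfrac12,\qquad \frac{2\ell_k}{hT}\le\lambda.$$

Finally, let $\bar b=(Eb^2)^{1/2}$. The inequality $\log_+(b/\lambda)\le\log_+(\bar b/\lambda)+b/\bar b$ gives

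$$E\big[b\{\ell_k+1+\log_+(b/\lambda)\}\big]\le\bar b\{\ell_k+2+\log_+(\bar b/\lambda)\}, \tag{A.5}$$

the cases $\bar b=0$ and $\bar b=\infty$ being trivial. Here $\bar b=\sqrt{R_0}/s$. Together with (A.4), these bounds prove (5). ∎

### Proof of Theorem 2: Upper Bound

Translate so that $\theta_0=0$. For $D'>D$, choose a procedure $f$ with risk at most $D'$ on $\Theta$. Take $\tau=1$, so that $s^2=2$, and use the pilot $\mu_0=\sqrt2f(Y^+/\sqrt2)$. If $\mu\in\Theta$, then $\mu/\sqrt2\in\Theta$ and $Y^+/\sqrt2\sim\mathrm N(\mu/\sqrt2,I)$. Thus $R_0\le2D'$ on $\Theta$.

Apply (6) with uniform weights and $\lambda=\sqrt{D'}$, and let $D'\downarrow D$. This gives

$$\Delta_M(\Theta)\le\sqrt D(2\log M+8)+1.$$

For $D\ge1$, the right side is at most $15\sqrt D\log M$. The bound $\Delta_M(\Theta)\le D$ covers $D<1$ and supplies the other term in (7). ∎

### Proof of Theorem 2: Lower Bound

*Lemma A.3.* Let $\Theta$ be star-shaped with $D\ge4096$, and put $r=\sqrt D/64\ge1$. Then some ball of radius $r$ contains more than $e^{4r^2}$ points of $\Theta$ whose mutual distances exceed $r/2$.

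*Proof.* Let $N(u)$ be the largest number of points of $\Theta$ that lie in one closed ball of radius $u$ and have mutual distances exceeding $u/2$. Shrinking toward $\theta_0$ shows that $N$ is nonincreasing. Put $\epsilon=16r$. It suffices to show that $\log N(\epsilon)>\epsilon^2/64$. Suppose otherwise.

Let $\mathcal S$ be a maximal subset of $\Theta$ with mutual distances exceeding $\epsilon/2$. The part of $\Theta$ in a ball of radius $u$ can be covered by $N(u)$ balls of radius $u/2$. By iteration, a ball of radius $2^j\epsilon$ contains at most $N(\epsilon)^{j+1}$ points of $\mathcal S$.

Let $f(Y)$ be a point of $\mathcal S$ nearest to $Y$. For $\mu\in\Theta$, choose $\mu_1\in\mathcal S$ within $\epsilon/2$ of $\mu$. A point at distance $d\ge2\epsilon$ from $\mu_1$ is at least as close to $Y$ as $\mu_1$ with probability at most $\Phi(-d/2+\epsilon/2)\le e^{-d^2/32}$. Summing over the shells $2^j\epsilon\le d<2^{j+1}\epsilon$ gives

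$$\begin{aligned}E\|f(Y)-\mu_1\|^2&\le4\epsilon^2+\sum_{j\ge1}4^{j+1}\epsilon^2N(\epsilon)^{j+2}e^{-4^j\epsilon^2/32}\\&\le4\epsilon^2+4\sum_{j\ge1}4^j\epsilon^2e^{-4^j\epsilon^2/64}\le4\epsilon^2+342 .\end{aligned}$$

Here I used $j+2\le4^j$ and $xe^{-x/64}\le\frac43\int_{x/4}^xe^{-u/64}du$. Hence $D\le9\epsilon^2+700=9D/16+700$, which contradicts $D\ge4096$. ∎

Write $P_\theta=\mathrm N(\theta,I)$, with density $p_\theta$, and put $\alpha=1/256$. Call a nonempty finite set $U$ *reliable* if there are disjoint Borel sets $B_\theta$, $\theta\in U$, with $P_\theta(B_\theta)\ge1-\alpha$ for every $\theta$. Call it *confusable* if $|U|^{-1}\sum_\theta P_\theta(B_\theta)<1/2$ for every choice of disjoint Borel sets.

*Lemma A.4.* Let $U$ lie in a ball of radius $r\ge1$. If $U$ is not confusable, then it has a reliable subset with at least $e^{-61r}|U|$ points.

*Proof.* Draw $\theta$ uniformly from $U$, and then draw $Y\sim P_\theta$. Let $\bar P$ be the marginal law of $Y$, with density $\bar p$, and put $\iota_\theta=\log(p_\theta/\bar p)$. The posterior probability of $\theta$ is $e^{\iota_\theta(Y)}/|U|$.

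Some rule identifies $\theta$ with probability at least $1/2$. The probability that this rule is correct and its answer has posterior probability below $1/4$ is at most $1/4$. Thus the average of $P_\theta\{\iota_\theta\ge\log(|U|/4)\}$ over $U$ is at least $1/4$. Consequently this probability is at least $1/8$ for all $\theta$ in a set $U'$ with $|U'|\ge|U|/8$.

The gradient of $\iota_\theta$ is $\theta$ minus the posterior mean, so its norm is at most $2r$. The Gaussian Poincaré inequality gives $\operatorname{var}_\theta(\iota_\theta)\le4r^2$. For $\theta\in U'$, Chebyshev's inequality then gives $E_\theta\iota_\theta\ge\log(|U|/4)-2\sqrt8\,r$. Since $2\sqrt8+2\sqrt{512}<51$, a second application gives

$$P_\theta(G_\theta)\ge1-\frac\alpha2,\qquad G_\theta=\{p_\theta\ge\kappa\bar p\},\qquad\kappa=\frac{|U|}4e^{-51r}.$$

Note also that $\bar P(G_\theta)\le1/\kappa$.

Go through $U'$ in any order, letting $W$ denote the union of the sets assigned so far. Accept $\theta$, and assign it the set $B_\theta=G_\theta\setminus W$, if $P_\theta(G_\theta\setminus W)\ge1-\alpha$. The accepted points form a reliable set. At the end, $P_\theta(W)\ge\alpha/2$ for every $\theta\in U'$, whether accepted or not. Hence $\bar P(W)\ge\alpha/16$. The number of accepted points is therefore at least

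$$\kappa\alpha/16=2^{-14}e^{-51r}|U|\ge e^{-61r}|U|.\qquad∎$$

*Completion of the proof.* The cost $\Delta_M=\Delta_M(\Theta)$ is nondecreasing in $M$. Combining the candidates in groups, and then combining the results, shows that

$$\Delta_{M_1M_2}\le\Delta_{M_1}+\Delta_{M_2}. \tag{A.6}$$

Suppose first that $D\ge4096$. Take $N_0=\lceil5e^{r^2}\rceil\le e^{3r^2}$ of the points supplied by Lemma A.3, and let $c$ be the center of their ball. For disjoint sets $B_\theta$, two applications of the Cauchy–Schwarz inequality give

$$\frac1{N_0}\sum_\theta P_\theta(B_\theta)\le\frac1{N_0}\sum_\theta\{e^{r^2}P_c(B_\theta)\}^{1/2}\le(e^{r^2}/N_0)^{1/2}<\tfrac12 .$$

These points therefore form a confusable set. Let $U$ be a confusable subset of smallest size.

Remove one point from $U$; a single point is reliable. No nonempty subset of the remaining points is confusable. Lemma A.4 therefore allows us to remove reliable sets repeatedly, each containing at least a fraction $e^{-61r}$ of what is left. This partitions $U$ into reliable sets $U_1,\dots,U_{M_0}$, where

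$$M_0\le2+3r^2e^{61r}\le e^{64r}=e^{\sqrt D}.$$

Let $f_k$ be least squares over $U_k$. This rule minimizes the average probability of error on $U_k$, so its average risk there is at most $4r^2\alpha=r^2/64$.

Now let $g$ be any procedure, and round $g(Y)$ to the nearest point of $U$. Since $U$ is confusable, the rounded estimate is wrong with average probability above $1/2$. Whenever it is wrong, $\|g(Y)-\theta\|\ge r/4$. The average risk of $g$ on $U$ is thus at least $r^2/32$. It follows that

$$\Delta_{M_0}\ge r^2/64=2^{-18}D.$$

For any $M\ge2$, put $j=\lceil\sqrt D/\log M\rceil\le2\max(1,\sqrt D/\log M)$. Then $M^j\ge M_0$, and (A.6) gives $\Delta_M\ge2^{-18}D/j$. This is the lower bound in (7).

If $0<D<4096$, the constant estimate $\theta_0$ shows that $\sup_\Theta\|\mu-\theta_0\|^2\ge D$. Since $\Theta$ is star-shaped, it contains a point $\theta_1$ at distance $d=\sqrt D/64<1$ from $\theta_0$. Use the two constant procedures $\theta_0$ and $\theta_1$. Every $g$ has average risk at least $(d^2/4)\Phi(-d/2)\ge2^{-16}D$ at these two points, so $\Delta_M\ge2^{-16}D$. The case $D=0$ is trivial. ∎

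### Proof of Example 2

Put $\nu=ne^{-a^2/2}\sim a^{-3/4}$. Distinct points of the same parity differ in at least two coordinates. For the procedure with the correct parity, a union bound and the inequality $\Phi(-x)\le e^{-x^2/2}/(2x)$ show that the risk is at most

$$\sum_{j\ge2}\binom nj4a^2j\,\Phi(-a\sqrt j)\le2a\sum_{j\ge2}\frac{\sqrt j\,\nu^j}{j!}=O(a^{-1/2}).$$

Under the uniform prior on $\Theta$, any estimate fails to get the sign of a given coordinate right with probability at least $\Phi(-a)$. Each such failure costs at least $a^2$. Hence $D(\Theta)\ge na^2\Phi(-a)\sim a^{1/4}/\sqrt{2\pi}$, which proves (8). ∎

### Proof of Corollaries 1 and 2

I use the following known bound for exponential weights (Leung and Barron 2006 for projections; Dalalyan and Tsybakov 2008 for fixed vectors). Let $W\sim\mathrm N(\mu,vI)$. Let the finitely many estimates $g_j$ be either all fixed vectors, with $d_j=0$, or all projections of $W$ onto fixed subspaces of dimensions $d_j$. Given prior weights $\nu_j$, the average of the $g_j$ with weights proportional to

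$$\nu_j\exp\{-(\|W-g_j\|^2+2vd_j)/(4v)\}$$

has risk at most

$$\min_j\{E\|g_j-\mu\|^2+4v\log(1/\nu_j)\}. \tag{A.7}$$

For Corollary 1, $Y^+$ has error variance $3/2$ and $s^2=3$. Draw a new $\omega'\sim\mathrm N(0,I)$. The vectors $W_1=Y^++\omega'/\sqrt2$ and $W_2=Y^+-3\omega'/\sqrt2$ are independent, with error variances 2 and 6. Given $W_1$, apply (A.7) to the fixed vectors $f_j(W_1)$, with data $W_2$ and uniform weights. The resulting pilot has $R_0\le\tilde d+24\log M$. Substitute this in (6).

For Corollary 2, apply (A.7) to the projections $\Pi_mY^+$, with $v=2$ and $\nu_m\propto p^{-|m|}$. The normalizing sum is $(1+1/p)^p\le e$. Hence

$$R_0\le\min_m\{\|\mu-\Pi_m\mu\|^2+2|m|+8(1+|m|\log p)\}\le10\,d(\mu).$$

Again substitute in (6). ∎

### Proof of Theorem 3

Put $v=\hat\sigma^2$, $Z=Y-\mu$, and $Z^+=Y^+-\mu$. Constants $C$ depend only on $\tau$. Condition on $Y^+$ and on all auxiliary inputs to $v$ and $\mu_0$. Then $Z$ is normal with mean $Z^+/(1+\tau^2)$ and covariance $\tau^2I/(1+\tau^2)$. Also

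$$Y^--\mu=(1+v/\tau^2)Z-(v/\tau^2)Z^+,\qquad s^2=v(1+v/\tau^2).$$

Hence $(Y^--\mu_0)/s$ is conditionally $\mathrm N(\theta,qI)$, where

$$\theta=\frac1s\Big\{\mu-\mu_0+\frac{1-v}{1+\tau^2}Z^+\Big\},\qquad q=\frac{1+\tau^2/v}{1+\tau^2}\in[\tfrac12,2].$$

Apply Lemma A.2 with $\rho=\sqrt{vn}/s$ and

$$F_j(x)=\frac1s\Big\{\bar f_j\Big(\frac{vY^++\tau^2(\mu_0+sx)}{v+\tau^2}\Big)-\mu_0\Big\}.$$

Substitution shows that its target, in the original coordinates, is

$$\mu^*=\mu_0+s\theta^*=\mu+(1-v)Z .$$

Since $|1-v|\le1$ and $E(\|Z\|^2-2n)_+\le\operatorname{var}(\|Z\|^2)/(4n)=1/2$,

$$E\|\mu^*-\mu\|^2\le2nE(1-v)^2+\tfrac12\le2V. \tag{A.8}$$

The same argument gives $E\{(1-v)^2\|Z^+\|^2\}\le CV$.

Let $q'=(q-h)/(1-h)$. Then $q'\in[1/3,3]$ and $|q'-q|\le Ch|v-1|$, so

$$\begin{aligned}\mathrm{KL}(P\|Q)&=\frac n2\Big(\frac q{q'}-1-\log\frac q{q'}\Big)+\frac{(\beta^{-1}-1)^2\|\theta\|^2}{2q'}\\&\le Ch^2\{n(v-1)^2+\|\theta\|^2\}.\end{aligned}$$

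Because $s$ is bounded above and below, $b$ can be chosen with $Eb^2\le CB$. Furthermore, $\|\bar f_j(Y)-\mu^*\|\le\sqrt{vn}+v\|Z\|$, so $E(s^2J)\le Chn^2\le C$. Lemma A.2, (A.5), and $B\ge1$ now give

$$E\|\hat\mu-\mu^*\|^2\le E\|\bar f_k(Y)-\mu^*\|^2+\Gamma',\qquad\Gamma'=C\sqrt B\{\ell_k+\log(eB)\}.$$

By (A.3),

$$R(\bar f_k,\mu)\le R(f_k,\mu)+E(\|Z\|-\sqrt{vn})_+^2\le R(f_k,\mu)+2V.$$

Minkowski's inequality and (A.8) therefore yield

$$\begin{aligned}R(\hat\mu,\mu)^{1/2}&\le\big[\{R(f_k,\mu)^{1/2}+2\sqrt{2V}\}^2+\Gamma'\big]^{1/2}+\sqrt{2V}\\&\le\{R(f_k,\mu)+\Gamma'\}^{1/2}+5\sqrt V.\qquad∎\end{aligned}$$

## REFERENCES

Ahlswede, R., and Dueck, G. (1976), "Every Bad Code Has a Good Subcode: A Local Converse to the Coding Theorem," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 34, 179–182.

Baraud, Y., Giraud, C., and Huet, S. (2014), "Estimator Selection in the Gaussian Setting," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 1092–1119.

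Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Birgé, L. (1983), "Approximation dans les Espaces Métriques et Théorie de l'Estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 65, 181–237.

Birgé, L., and Massart, P. (2001), "Gaussian Model Selection," *Journal of the European Mathematical Society*, 3, 203–268.

Breiman, L. (1992), "The Little Bootstrap and Other Methods for Dimensionality Selection in Regression: X-Fixed Prediction Error," *Journal of the American Statistical Association*, 87, 738–754.

Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Berlin: Springer-Verlag.

Dalalyan, A. S., and Salmon, J. (2012), "Sharp Oracle Inequalities for Aggregation of Affine Estimators," *The Annals of Statistics*, 40, 2327–2355.

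Dalalyan, A. S., and Tsybakov, A. B. (2008), "Aggregation by Exponential Weighting, Sharp PAC-Bayesian Bounds and Sparsity," *Machine Learning*, 72, 39–61.

Feinstein, A. (1954), "A New Basic Theorem of Information Theory," *IRE Transactions on Information Theory*, 4, 2–22.

Gao, Y., and Jiao, Y. (2026), "Distribution-Free Regularity Bounds for Diffusion Models," arXiv:2612.37978.

Herbster, M., and Warmuth, M. K. (1998), "Tracking the Best Expert," *Machine Learning*, 32, 151–178.

Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Nemirovski, A. (2000), "Topics in Non-Parametric Statistics," in *Lectures on Probability Theory and Statistics* (Lecture Notes in Mathematics 1738), Berlin: Springer-Verlag.

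Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2021), "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques," arXiv:2111.09447.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Polyanskiy, Y., and Verdú, S. (2014), "Empirical Distribution of Good Channel Codes With Nonvanishing Error Probability," *IEEE Transactions on Information Theory*, 60, 5–21.

Prasadan, A., and Neykov, M. (2024), "Information Theoretic Limits of Robust Sub-Gaussian Mean Estimation Under Star-Shaped Constraints," preprint.

Tibshirani, R. J., and Rosset, S. (2019), "Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?," *Journal of the American Statistical Association*, 114, 697–712.

Yang, Y. (2000), "Combining Different Procedures for Adaptive Regression," *Journal of Multivariate Analysis*, 74, 135–161.

Ye, J. (1998), "On Measuring and Correcting the Effects of Data Mining and Model Selection," *Journal of the American Statistical Association*, 93, 120–131.
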